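# ON THE NUMBER OF MOMENTS NEEDED FOR THE MINIMAX ESTIMATION OF A RANDOM PROBABILITY

Claude

*Autonomous unpublished manuscript*

A random probability $\Theta$ is estimated, with squared error loss, from an observation which is conditionally binomial with parameters $N$ and $\Theta$; only the first $m\le N$ moments of $\Theta$ are known. For $m=N$, Joshi proved Robbins' conjecture that the ratio of the minimax risk to the Bayes risk tends to one uniformly in the distribution of $\Theta$. We show that this remains true when $m\ge c(N\log N)^{1/2}$ for a fixed $c>c^*$, and that the supremum of the ratio tends to infinity when $m\le c(N\log N)^{1/2}$ for a fixed $c<c^*$. Here $c^*=2(1+\omega)/\pi\approx0.8139$, where $\omega e^{1+\omega}=1$. In the first range, the largest relative excess of the minimax risk is determined to within a power of $N$. For $N\ge3$ this excess is finite if and only if $m\ge4$.

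*Key words and phrases.* Minimax estimation, random probability, known moments, weighted polynomial approximation.

## 1. Introduction

This paper determines how many moments are needed for the conclusion of a conjecture of Robbins, proved by Joshi [2]. Let $\Theta$ have distribution $P$ on $[0,1]$ and, given $\Theta=\theta$, let $X$ be binomial with parameters $N$ and $\theta$. An estimate $t=(t_0,\dots,t_N)$ has the risk function

$$r_t(\theta)=\sum_{j=0}^N p_j(\theta)(t_j-\theta)^2,\qquad p_j(\theta)=\binom Nj\theta^j(1-\theta)^{N-j}.\tag{1}$$

Its risk under $P$, and the Bayes risk, are

$$R_N(t,P)=\int r_t\,dP,\qquad R_N(P)=\inf_tR_N(t,P).\tag{2}$$

For $1\le m\le N$, let $\mathcal M_m(P)$ consist of the distributions on $[0,1]$ whose first $m$ moments agree with those of $P$. Put

$$W_{N,m}(P)=\inf_t\sup_{Q\in\mathcal M_m(P)}R_N(t,Q)-R_N(P),\qquad \rho_{N,m}=\sup_P\frac{W_{N,m}(P)}{R_N(P)},\tag{3}$$

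with $0/0$ read as $0$.

Skibinsky [5] showed that $W_{N,N}(P)\le2^{-N}$ and recorded Robbins' conjecture that $\rho_{N,N}\to0$. The first statement does not imply the second, because the Bayes risk can be arbitrarily small. Joshi [2] proved the conjecture with the bound $\rho_{N,N}\le(4\sqrt{2\pi}+o(1))N^{-1/2}$. He also showed that $\rho_{N,N}$ is finite for $N\ge5$, leaving $N=3,4$ open. Recently Li and Yang [4] found the exponential rate of a related absolute regret; for the ratio they quote Joshi's bound.

These results concern $m=N$, when the known moments determine the distribution of $X$. We show that a vanishing fraction of these moments suffices, and we locate the threshold. Define $\omega\approx0.2785$ and $c^*$ by

$$\omega e^{1+\omega}=1,\qquad c^*=2(1+\omega)/\pi.\tag{4}$$

**Theorem 1.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for all sufficiently large $N$ and $1\le m\le N$,*

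$$\rho_{N,m}\le N^{-\delta}\quad\text{if }\ m\ge(c^*+\varepsilon)(N\log N)^{1/2},\tag{5}$$

$$\rho_{N,m}\ge N^{\delta}\quad\text{if }\ m\le(c^*-\varepsilon)(N\log N)^{1/2}.\tag{6}$$

**Theorem 2.** *Let $H(a)=\frac12\{(1+a)\log(1+a)+(1-a)\log(1-a)\}$, and fix $\varepsilon>0$. As $N\to\infty$, uniformly for $(c^*+\varepsilon)(N\log N)^{1/2}\le m\le N$,*

$$\log\rho_{N,m}=-NH(m/N)+O(\log N).\tag{7}$$

**Theorem 3.** *For $N\ge3$ and $1\le m\le N$, $\rho_{N,m}$ is finite if and only if $m\ge4$.*

Thus any fixed positive fraction of the $N$ moments already gives exponential convergence. Theorem 1 makes no assertion when $m/(N\log N)^{1/2}\to c^*$.

The proofs use Le Cam's two-point argument [3], Hermite's remainder formula, and the discretization of a logarithmic potential by centres of mass, as in Totik [6]. The reflection in Section 3 is Joshi's passage to conjugate distributions. The lower bound in Theorem 2 uses an eigenvalue found by Derriennic [1]. Related estimates of Bernstein coefficients were applied to binomial mixtures by Vinayak, Kong, Valiant and Kakade [7].

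## 2. Polynomial approximation of the risk function

The plan of the proof is as follows. All members of $\mathcal M_m(P)$ give the same integral to a polynomial of degree at most $m$. It is therefore enough to approximate $r_t$ by such a polynomial with small *relative* error. We take the remainder of $r_t$ on division by a polynomial $T$ whose size on $[0,1]$ follows that of $r_t$. The degree needed for $T$ is governed by a singular integral $\Lambda u$, where $u$ is a regularization of $\log r_t$.

Section 3 bounds $\Lambda u$, and this is where $c^*$ arises. Section 4 deduces (5). In Section 5 the same constant is obtained from a limit of Bayes estimates, which gives (6). Theorems 2 and 3 are proved in Sections 6 and 7.

Throughout,

$$L=\log N,\qquad \ell=(L/N)^{1/2},\qquad M=(NL)^{1/2}=N\ell=L/\ell .$$

Except in Lemma 4 and Section 7, $N$ is large. Constants $C$ may depend on the fixed parameters $A$ and $\eta$ below, but not on $N$, $m$ or $t$. We write $r$ for $r_t$.

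Call $t$ *monotone* if $0\le t_0\le\dots\le t_N\le1$. Every $P$ has a monotone Bayes estimate. If $P$ gives mass to $(0,1)$, the posterior mean is one, by the monotone likelihood ratio property; otherwise take $t_j=j/N$.

Suppose that $\chi<1$, and that for every monotone $t$ there is a polynomial $q$ with

$$\deg q\le m,\qquad |r-q|\le\chi r\quad\text{on }[0,1].\tag{8}$$

For $Q\in\mathcal M_m(P)$ we then have $(1-\chi)\int r\,dQ\le\int q\,dQ=\int q\,dP\le(1+\chi)\int r\,dP$. Taking $t$ to be Bayes for $P$ gives

$$\rho_{N,m}\le2\chi/(1-\chi).\tag{9}$$

We use the substitution $\theta(z)=\sin^2(z/2)$, for which

$$\theta(z)-\theta(x')=\sin\frac{z-x'}2\,\sin\frac{z+x'}2.\tag{10}$$

For $z=x+iy$ with $y>0$, define $x^*\in(0,\pi)$ by $\cos x^*=\cos x/\cosh y$, and put $\theta^*=\theta(x^*)$. Then $\sin x^*\ge\max(|\sin x|,\tanh y)$, and

$$|\theta(z)|=\theta^*\cosh y,\qquad|1-\theta(z)|=(1-\theta^*)\cosh y.\tag{11}$$

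Since $\theta(z)-\theta'=(1-\theta')\theta(z)-\theta'(1-\theta(z))$, the triangle inequality gives

$$|\theta(z)-\theta'|\ge|\theta^*-\theta'|,\qquad0\le\theta'\le1.\tag{12}$$

For a bounded function $f$ on the real line which is smooth near $x$, let

$$\Lambda f(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{f(x)-f(x')}{(x-x')^2}\,dx'.\tag{13}$$

This operator multiplies $e^{ikx}$ by $|k|$. If $\varphi$ is smooth with compact support, then $\Lambda\varphi$ is integrable, and $\int f\Lambda\varphi=\int\varphi\Lambda f$ for bounded $f$ smooth near that support. If $f$ is even, $2\pi$-periodic and Lipschitz, integration by parts and summation over the periods give

$$\Lambda f(x)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{f'(x')\sin x'}{\cos x'-\cos x}\,dx',\qquad0<x<\pi.\tag{14}$$

We need two further facts. First, let $\theta=\theta(x)$ and $\theta'=\theta(x')$ with $x,x'\in[0,\pi]$. Multiply $|\theta-\theta'|\le|t_j-\theta|+|t_j-\theta'|$ by $\{p_j(\theta)p_j(\theta')\}^{1/2}$, sum over $j$, and apply Schwarz' inequality. This yields

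$$|\theta-\theta'|\cos^N\frac{x-x'}2\le r(\theta)^{1/2}+r(\theta')^{1/2}.\tag{15}$$

Second, let $T$ be a real polynomial with all its zeros in $[0,1]$, and let $q$ be the remainder of $r$ on division by $T$. Hermite's formula states that

$$r(\theta)-q(\theta)=\frac{T(\theta)}{2\pi i}\oint\frac{r(\zeta)}{T(\zeta)}\frac{d\zeta}{\zeta-\theta},$$

the contour surrounding $[0,1]$. Take the ellipse $\zeta=\theta(z)$, $\operatorname{Im}z=y$. By (10), $d\zeta/(\zeta-\theta(x))=\frac12\{\cot\frac{z-x}2+\cot\frac{z+x}2\}\,dz$. Hence, on $[0,1]$,

$$|r-q|\le C\log(2+1/y)\,|T|\max_{\operatorname{Im}z=y}\left|\frac{r(\theta(z))}{T(\theta(z))}\right|.\tag{16}$$

The following lemma supplies $T$.

**Lemma 1.** *Fix $A\ge1$, and let $N$ be large. Let $n\ge N^{1/2}$ be a multiple of $4$, and let $v$ be a smooth, even, $2\pi$-periodic function with $n/A\le n-\Lambda v\le An$. Put*

$$\gamma=\min(n-\Lambda v),\qquad\sigma(\theta)=\{\theta(1-\theta)\}^{1/2}n^{-1}+n^{-2}.$$

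*For every estimate $t$ there is a real polynomial $T$ of degree $n$, with all its zeros in $[0,1]$, such that*

$$|T(\theta)|\le Ce^{v(x)}\min\{1,r(\theta)/\sigma(\theta)^2\},\qquad\theta=\theta(x),\ 0\le x\le\pi,\tag{17}$$

$$|T(\theta(z))|\ge C^{-1}\exp\{v(x^*)+\gamma y\},\qquad z=x+iy,\ y\ge1/n.\tag{18}$$

*Proof.* Let $d\mu=\pi^{-1}(n-\Lambda v)\,dx$, let $\bar v$ be the mean of $v$, and put

$$U(z)=\bar v+\int_{-\pi}^\pi\log\Big|2\sin\frac{z-x'}2\Big|\,d\mu(x')=\bar v+\int_0^\pi\log|4\{\theta(z)-\theta(x')\}|\,d\mu(x').$$

We have the expansion

$$\log\Big|2\sin\frac{x+iy}2\Big|=\frac y2-\sum_{k\ge1}\frac{e^{-ky}\cos kx}{k},\qquad y\ge0.$$

It shows that $U=v$ on the real line, and that the part $\gamma\,dx/\pi$ of $\mu$ contributes $\gamma y$ to $U(z)$. The rest of $\mu$ is nonnegative, so (12) gives

$$U(z)\ge v(x^*)+\gamma y.\tag{19}$$

Divide $[0,\pi]$ into $n/4$ closed intervals $I$ of $\mu$-mass $4$. Their lengths lie between $4\pi/(An)$ and $\Delta=4\pi A/n$. Let $x_I$ minimize $r(\theta(x))$ on $I$, and let $x_I'$ be the mirror image of $x_I$ in the centre of mass of $\mu$ on $I$. Define

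$$T(\theta)=4^ne^{\bar v}\prod_I\{\theta-\theta(x_I)\}^2\{\theta-\theta(x'_I)\}^2.$$

Reflect the intervals and points in the origin. By (10), $\log|T(\theta(z))|$ is obtained from the first expression for $U(z)$ on replacing $\mu$, in each of the $n/2$ intervals, by masses $2$ at $x_I$ and $x_I'$. The replacement preserves mass and centre of mass.

Let $d_I$ be the distance from $z$ to $I+2\pi\mathbb Z$. If $d_I\ge2\Delta$, Taylor's formula bounds the effect of the replacement by $C(nd_I)^{-2}$. These terms have a bounded sum. Only boundedly many intervals remain, and each contributes $-4\log n+O(1)$ to $U(z)$. Therefore $|T(\theta(z))|$ lies between two positive constant multiples of

$$e^{U(z)}\prod_{d_I<2\Delta}\Big|2n\sin\frac{z-x_I}2\Big|^2\,\Big|2n\sin\frac{z-x'_I}2\Big|^2.$$

Each factor of the product is at most $C$, and is at least $1$ if $y\ge1/n$. With (19), this proves (18). It also proves $|T|\le Ce^v$ on the real line.

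Now let $x\in I\subset[0,\pi]$, and retain the factors belonging to $x_I$ and, if present, to $-x_I$. Using (10) and $\sin\frac{x+x_I}2\ge\{\theta(1-\theta)\}^{1/2}$, we get

$$|T(\theta)|\le Ce^{v(x)}\Big\{n\sin\frac{x-x_I}2\,\min\Big(1,n\sin\frac{x+x_I}2\Big)\Big\}^2\le Ce^{v(x)}\frac{\{\theta-\theta(x_I)\}^2}{\sigma(\theta)^2}.$$

Since $\Delta\le CN^{-1/2}$, (15) and the choice of $x_I$ give $\{\theta-\theta(x_I)\}^2\le Cr(\theta)$. This proves (17). ∎

## 3. Upper bound for $\Lambda u$

We begin with an elementary inequality. By (4), $\frac14<\omega<\frac3{10}$. Also $\log(\omega Y)\le\omega Y-1$ becomes

$$\log Y\le\omega(1+Y)\quad(Y>0),\qquad\text{with equality at }Y=1/\omega.\tag{20}$$

For $0<a<1$ put

$$D(a)=\int_a^1\frac{1-b^2}b\,db=\log\frac1a-\frac{1-a^2}2 .$$

The integrand is at least $2(1-b)$, so $D(a)\ge(1-a)^2$.

**Lemma 2.** *If $0<a<b<1$ and $Y=\dfrac{(1+b)(b-a)}{(1-b)(b+a)}$, then*

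$$1-a+\frac{1-b^2}{2b}\log Y\le(1+\omega)D(a)^{1/2}.\tag{21}$$

*Proof.* Suppose first that $a\ge\frac14$, and put $w=a^{-1/2}\in(1,2]$. If $b^2\le a$, then $Y\le1$. If $b^2>a$, then (20) gives

$$\frac{1-b^2}{2b}\log Y\le\omega(1-a)\frac{1+b}{a+b}\le\omega(1-a)w.$$

In either case the left side of (21) is at most $G(a)=(1-a)(1+\omega w)$. Differentiation with respect to $a$ gives

$$\frac{(G^2)'}{D'}=(1+\omega w)\Big(\frac2{1+w^2}+\omega w\Big).$$

The sum of the two factors is convex in $w\in[1,2]$. Its values at the end points are $2+2\omega$ and $\frac75+4\omega<2+2\omega$. The product is therefore at most $(1+\omega)^2$. Since $D'<0$ and $G(1)=D(1)=0$, integration gives $G^2\le(1+\omega)^2D$.

Suppose next that $a\le\frac14$. We have $\frac12\log Y=\operatorname{artanh}b-\operatorname{artanh}(a/b)$. The power series of artanh gives $b^{-1}(1-b^2)\operatorname{artanh}b\le1-\frac23b^2$ and $\operatorname{artanh}(a/b)\ge a/b$. Hence the left side of (21) is at most

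$$2-\tfrac23b^2-a/b^2\le2-(8a/3)^{1/2}=G_1(a).$$

At $a=\frac14$ we have $G_1^2<1.41<\frac{25}{16}D<(1+\omega)^2D$. For smaller $a$,

$$-a(G_1^2)'=G_1(2-G_1)\le1<(1+\omega)^2(1-a^2)=-a(1+\omega)^2D'.$$

So $G_1^2\le(1+\omega)^2D$ throughout $(0,\frac14]$. ∎

Now let $t$ be monotone, and define

$$\tilde r(\theta)=\sum_j\alpha_jp_j(\theta),\qquad\alpha_j=\Big(t_j-\frac jN\Big)^2+\frac{j(N-j)}{N^3}+\frac1{N^2},\qquad u(x)=\log\tilde r(\theta(x)).$$

Put $s(\theta)=\{\theta(1-\theta)/N\}^{1/2}+1/N$. Since $E_\theta(X/N-\theta)^2=\theta(1-\theta)/N$ and $E_\theta X(N-X)=N(N-1)\theta(1-\theta)$, we have

$$C^{-1}(r+s^2)\le\tilde r\le C(r+s^2),\qquad-2L\le u\le1.\tag{22}$$

Moreover $u>-2L$ on $(0,\pi)$.

**Lemma 3.** *As $N\to\infty$, uniformly over monotone $t$,*

$$\max_x\Lambda u(x)\le(c^*+o(1))M.\tag{23}$$

*Also, for large $N$,*

$$|u'(x)|\le M(3+5\ell/\sin x),\qquad0<x<\pi.\tag{24}$$

*Proof.* By symmetry and continuity we may fix $x\in(0,\pi)$. We shall construct an explicit function which touches $u$ from below at $x$, and compute $\Lambda$ for that function.

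*(i) A minorant.* Let $\bar j\in(0,N)$ be the mean of $j$ under the weights $\alpha_jp_j(\theta(x))/\tilde r(\theta(x))$. Define $x_1\in(0,\pi)$ by $\theta(x_1)=\bar j/N$. By Jensen's inequality, for $0<x'<\pi$,

$$u(x')\ge\phi(x'):=u(x)+\bar j\log\frac{\theta(x')}{\theta(x)}+(N-\bar j)\log\frac{1-\theta(x')}{1-\theta(x)},$$

with equality at $x'=x$. Here

$$\phi'(x')=N\frac{\cos x'-\cos x_1}{\sin x'},\qquad\phi''(x')=-N\frac{1-\cos x'\cos x_1}{\sin^2x'}\le-\frac N2.\tag{25}$$

Thus $\phi$ has its maximum at $x_1$, and $\phi(x_1)\le1$. Every point at which $\phi\ge-2L$, and in particular $x$, is therefore within $3\ell$ of $x_1$. As $u'(x)=\phi'(x)$, (24) follows from (25).

*(ii) The use of monotonicity.* Put $\theta_1=\theta(x_1)$ and write $r(\theta_1)=r_++r_-$, where $r_+$ and $r_-$ are the contributions of $t_j>\theta_1$ and $t_j<\theta_1$. The reflection $\theta\mapsto1-\theta$, $t_j\mapsto1-t_{N-j}$ preserves monotonicity and the value of $\Lambda u$ at corresponding points. It replaces $x_1$ by $\pi-x_1$ and interchanges $r_+$ and $r_-$.

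If $x_1<L\ell$, then $r_-\le\theta_1^2\le L^6N^{-2}$. If $x_1>\pi-L\ell$, reflection reduces us to that case. Otherwise we can arrange that $r_-\le r_+$. We may thus assume

$$x_1\le\pi-L\ell,\qquad r_-\le r_++L^6N^{-2}.\tag{26}$$

Let $x_1\le x'\le x_1+L\ell$ and $\theta'=\theta(x')$. Both $\theta'-\theta_1$ and $s(\theta_1)$ are at most $CL^3s(\theta')$. Since $t$ is monotone and $X$ increases stochastically with $\theta$,

$$r_+\le E_{\theta'}(t(X)-\theta_1)_+^2\le2r(\theta')+2(\theta'-\theta_1)^2.$$

By (22) and (26), $\tilde r(\theta_1)\le CL^6\tilde r(\theta')$. Consequently

$$u(x')\ge\phi(x_1)-C\log L,\qquad x_1\le x'\le x_1+L\ell.\tag{27}$$

*(iii) The comparison.* Define $x_0<x_1$ by $\phi(x_0)=-2L$, and put $x_2=x_1+L^{-1/4}\ell$. By (25), $\phi(x_2)\le\phi(x_1)-L^{1/2}/4$. For large $N$ this is less than the right side of (27). Since $\phi(x)=u(x)>-2L$ and $x\le x_1+3\ell$, it follows that $x_0<x<x_2$.

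Let $h$ equal $\phi(x_0)$ on $[0,x_0]$, $\phi$ on $[x_0,x_2]$, and $\phi(x_2)$ on $[x_2,\pi]$. Extend it evenly and periodically. Then $h(x)=u(x)$, $h\le u$ on $[0,x_1+L\ell]$, and $h-u\le2L+1$ everywhere. All real points at which $h>u$ are at distance at least $(L-3)\ell$ from $x$. By (13),

$$\Lambda u(x)\le\Lambda h(x)+C/\ell=\Lambda h(x)+o(M).\tag{28}$$

*(iv) Evaluation of $\Lambda h(x)$.* Put $\tau=\tan(x/2)$ and $\tau_i=\tan(x_i/2)$. By (14) and (25),

$$\frac\pi N\Lambda h(x)=\mathrm{p.v.}\!\int_{x_0}^{x_2}\frac{\cos x'-\cos x_1}{\cos x'-\cos x}\,dx'=x_2-x_0+S,\tag{29}$$

where

$$S=\frac{\tau_1^2-\tau^2}{\tau(1+\tau_1^2)}\log\frac{(\tau_2+\tau)(\tau-\tau_0)}{(\tau_2-\tau)(\tau+\tau_0)}.$$

Let $a=\tau_0/\tau_1$, $b=\tau/\tau_1$, and $\kappa=(1+\tau_2^2)/(1+\tau_0^2)$. Since $x_2-x_0\le4\ell$ and $\pi-x_2\ge(L-1)\ell$, we have $\kappa=1+O(1/L)$. The substitution $\tau'=\tan(x'/2)$ gives

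$$x_1-x_0\le\kappa(1-a)\sin x_1,\qquad2L+1\ge\int_{x_0}^{x_1}\phi'\ge\frac N2D(a)\sin^2x_1.\tag{30}$$

If $x<x_1$, replacing $\tau_2$ by $\tau_1$ increases $S$. So, with $Y$ as in Lemma 2,

$$S\le\sin x_1\,\frac{1-b^2}{2b}\log Y.$$

If $x=x_1$, then $S=0$. If $x>x_1$, we invert the argument of the logarithm and use $\log w\le w$, obtaining

$$S\le\frac{\tau^2-\tau_1^2}{\tau(1+\tau_1^2)}\cdot\frac{\tau_2-\tau}{\tau-\tau_1}\le\frac{2(\tau_2-\tau_1)}{1+\tau_1^2}\le\kappa(x_2-x_1).$$

Combine these bounds with (29), (30), Lemma 2 and $1-a\le D(a)^{1/2}$. In every case,

$$\frac\pi N\Lambda h(x)\le(\kappa+\omega)D(a)^{1/2}\sin x_1+(1+\kappa)(x_2-x_1)\le\{2(1+\omega)+o(1)\}\ell.$$

Together with (28), this proves (23). ∎

## 4. Upper bound for the ratio

We now prove (5). Put $\eta=\min(1,\varepsilon/4)$ and

$$y=\eta\ell,\qquad\beta=\tfrac14\eta\,e^{-2/\eta^2}.$$

Let $t$ be monotone. Rescale a fixed smooth, even probability density with compact support so that it is supported in $[-\beta'\ell,\beta'\ell]$, and let $v$ be its convolution with $u$. By (24), the constant $\beta'\le\beta$ can be chosen, depending only on $\eta$, so that

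$$|v(x)-u(x)|\le\eta^2L/8\qquad\text{if }\operatorname{dist}(x,\pi\mathbb Z)\ge2\beta\ell.\tag{31}$$

By (23), $\Lambda v\le(c^*+o(1))M$. Applying $\Lambda$ to the density instead, and using (22), gives $|\Lambda v|\le CM$. Take a multiple of $4$ of the form $n=(c^*+2\eta)M+O(1)$. Lemma 1 then applies with $\gamma\ge\eta M$ and with $A$ depending only on $\eta$. Let $T$ be the polynomial it provides.

Near the end points, where (31) is not available, we need a further factor. Let

$$T_1(\theta(z))=\sin^{2J}(Kz),\qquad K=\lceil1/y\rceil,\quad J=\lceil\eta^2L/2\rceil.$$

This is a polynomial in $\theta$ of degree $2JK=(\eta+o(1))M$, with all its zeros in $[0,1]$. Its modulus is at most $1$ for real $z$. It is at least $1$ for $\operatorname{Im}z=y$, because $|\sin Kz|\ge\sinh Ky$ there. If $x$ is real and within $2\beta\ell$ of $\pi\mathbb Z$, then

$$|T_1(\theta(x))|\le(4\beta/\eta)^{2J}\le N^{-2}.$$

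Since $e^{v-u}\le eN^2$ everywhere, (31) shows that $|T_1|e^v\le CN^{\eta^2/8}\tilde r$ on the whole real line. Also $\sigma\ge s/(CL)$. Hence (17) and (22) give

$$|TT_1|\le CN^{\eta^2/8}(r+s^2)\min(1,L^2r/s^2)\le CL^2N^{\eta^2/8}\,r\quad\text{on }[0,1].\tag{32}$$

Next let $\operatorname{Im}z=y$. Then $|\theta(z)-\theta^*|\le C(y\sin x^*+y^2)\le CLs(\theta^*)$. By (1), (11) and (22),

$$|r(\theta(z))|\le2\cosh^Ny\,\{r(\theta^*)+|\theta(z)-\theta^*|^2\}\le CL^2\exp\{u(x^*)+Ny^2/2\}.$$

Since $\sin x^*\ge\tanh y\ge2\beta\ell$, (31) holds at $x^*$. Further, $y\ge1/n$ and $Ny^2/2-\gamma y\le-\eta^2L/2$. Therefore (18) gives

$$\left|\frac{r}{TT_1}(\theta(z))\right|\le CL^2N^{-3\eta^2/8}.\tag{33}$$

The degree of $TT_1$ is $(c^*+3\eta+o(1))M$, which is at most $m$ for large $N$. Applying (16) to $TT_1$, with (32) and (33), we obtain (8) with $\chi=CL^5N^{-\eta^2/4}$. Now (9) proves (5) for any $\delta<\eta^2/4$.

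## 5. Lower bound for the ratio

Let $B_k=\sum_{j\ge k}p_j$. The estimate which equals $0$ for $X<k$ and $1$ for $X\ge k$ has the risk function

$$g_k(\theta)=\theta^2\{1-B_k(\theta)\}+(1-\theta)^2B_k(\theta).\tag{34}$$

**Lemma 4.** *If $\rho_{N,m}<\infty$, $1\le k\le N$ and $Q\in\mathcal M_m(P)$, then*

$$\int g_k\,dQ\le(1+\rho_{N,m})\int g_k\,dP.\tag{35}$$

*Proof.* Use (2) also for finite measures. For small $a>0$, let $\nu_a$ have mass $a^{1/2-k}$ at $a$ and mass $a^{k-N-1/2}$ at $1-a$. As $a\to0$, the joint mass of the first atom and the event $X=j$ tends to infinity for $j<k$ and to zero for $j\ge k$. For the second atom the two limits are interchanged.

The estimate equal to $a$ for $j<k$ and to $1-a$ otherwise shows that $\limsup R_N(P+\nu_a)\le\int g_k\,dP$. In particular these Bayes risks are bounded, which forces the Bayes estimates to tend to $0$ for $j<k$ and to $1$ for $j\ge k$. Hence $R_N(P+\nu_a)\to\int g_k\,dP$, and similarly for $Q$.

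The measures $P+\nu_a$ and $Q+\nu_a$ have the same mass and the same first $m$ moments. The minimax risk over a class is at least the Bayes risk of each member. After normalization, (3) therefore gives $R_N(Q+\nu_a)\le(1+\rho_{N,m})R_N(P+\nu_a)$. Let $a\to0$. ∎

To prove (6), we may suppose that $V=1+\rho_{N,m}$ is finite. Take $k=\lceil L^2\rceil$ and $g=g_k+N^{-2}$. Then (35) holds with $g$ in place of $g_k$. We claim that there is a polynomial $q$ with

$$\deg q\le m,\qquad g<q<2Vg\quad\text{on }[0,1].\tag{36}$$

If not, the Hahn–Banach theorem separates the polynomials of degree at most $m$ from the open convex set $\{f\in C[0,1]:g<f<2Vg\}$. This gives a nonzero signed measure which annihilates those polynomials and is nonnegative on that set. Its positive and negative parts have equal mass. After normalization they are distributions $Q$ and $P$ with $Q\in\mathcal M_m(P)$. Taking the infimum over $f$ yields $\int g\,dQ\ge2V\int g\,dP$, contrary to (35).

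By the Fejér–Riesz theorem, $q(\theta(x))$ is a positive constant times a product of at most $m$ factors $|1-ae^{ix}|^2$ with $|a|<1$. For each factor, the Fourier series gives

$$\Lambda\log|1-ae^{ix}|^2=1-\frac{1-|a|^2}{|1-ae^{ix}|^2}\le1.$$

Consequently

$$\Lambda\log q(\theta(x))\le m.\tag{37}$$

Define $\hat x\in(0,\pi)$ by $\theta(\hat x)=k/N$, and put

$$h_N(\xi)=L^{-1}\log g(\theta(\hat x+\ell\xi)),\qquad-\infty<\xi<\infty.$$

These functions are uniformly bounded. For fixed $\xi$, the point $\theta=\theta(\hat x+\ell\xi)$ satisfies $N\theta=k+(\xi+o(1))(kL)^{1/2}$. In particular $\theta^2=N^{-2+o(1)}$.

If $\xi>0$, then $B_k(\theta)\to1$ by Chebyshev's inequality. If $\xi<0$, Stirling's formula and Chernoff's bound give

$$C^{-1}k^{-1/2}e^{-E}\le p_k(\theta)\le B_k(\theta)\le e^{-E},$$

where

$$E=k\log\frac k{N\theta}+(N-k)\log\frac{N-k}{N-N\theta}=\{\xi^2/2+o(1)\}L.$$

Thus $h_N\to h_\infty$ almost everywhere, where $h_\infty(\xi)=0$ for $\xi\ge0$ and $h_\infty(\xi)=-\min(\xi^2/2,2)$ for $\xi<0$.

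For $0<b<2$, integration by parts in (13) gives

$$\pi\Lambda h_\infty(-b)=\mathrm{p.v.}\!\int_0^2\frac{w\,dw}{w-b}=2+b\log\frac{2-b}b.$$

By (20), this equals $2(1+\omega)=\pi c^*$ when $(2-b)/b=1/\omega$. Choose a smooth probability density $\varphi$, supported so close to this point $-b$ that $\int\varphi\Lambda h_\infty>c^*-\varepsilon/2$. By dominated convergence, $\int h_N\Lambda\varphi>c^*-\varepsilon/2$ for large $N$.

On the other hand, put $f_N(\xi)=L^{-1}\log q(\theta(\hat x+\ell\xi))$. By (37),

$$\int f_N\Lambda\varphi=\int\varphi\Lambda f_N\le m/M\le c^*-\varepsilon.$$

By (36), $|f_N-h_N|\le L^{-1}\log(2V)$. It follows that

$$\log(2V)\ge\frac{\varepsilon L}{2\int|\Lambda\varphi|}.$$

Since $\varphi$ depends only on $\varepsilon$, this proves (6) and completes the proof of Theorem 1.

## 6. Rate of convergence

For the upper bound in (7), apply Lemma 1 with $v=0$ and $n=4\lfloor m/4\rfloor$. Choose $y$ so that $\tanh y=(m-1)/N$. Then $y\ge1/n$ and $e^{2y}\le2N$. We have $|T|\le CN^4r$ on $[0,1]$, and $|T(\theta(z))|\ge C^{-1}e^{ny}$ for $\operatorname{Im}z=y$.

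For monotone $t$, (11) gives $|\theta(z)-t_j|\le\cosh y$, and hence $|r(\theta(z))|\le\cosh^{N+2}y$. Also

$$(m-1)y-N\log\cosh y=NH\Big(\frac{m-1}N\Big)=NH(m/N)+O(L).$$

Thus (16) yields (8) with $\chi=N^Ce^{-NH(m/N)}$. If $\chi\le\frac12$, then $\rho_{N,m}\le4\chi$ by (9). If $\chi>\frac12$, the same inequality follows from (5).

For the lower bound, let $\psi_i$ be the Legendre polynomial of degree $i$ on $[0,1]$, normalized by $\psi_i(1)=1$. Then $|\psi_i|\le1$ and $\int_0^1\psi_i^2=1/(2i+1)$. The probability densities $1\pm\psi_{m+1}$ have the same first $m$ moments. As $g_k\le1$, Lemma 4 gives

$$\Big|\int_0^1g_k\psi_{m+1}\Big|\le\tfrac12\rho_{N,m}.$$

This holds also for $k=0$ and $k=N+1$, when $g_k$ is quadratic and the integral vanishes. Since $g_{k+1}-g_k=(2\theta-1)p_k$, we obtain

$$\Big|\int_0^1(2\theta-1)p_k\psi_{m+1}\Big|\le\rho_{N,m},\qquad0\le k\le N.\tag{38}$$

The operator $f\mapsto(N+1)\sum_kp_k\int_0^1p_kf$ is self-adjoint. For $i\le N$ it takes $\theta^i$ to a polynomial of degree $i$ with leading coefficient

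$$\lambda_i=\frac{N!\,(N+1)!}{(N-i)!\,(N+i+1)!}.$$

It therefore has $\psi_m$ as an eigenfunction, with eigenvalue $\lambda_m$ (see [1]). So $\psi_m=\sum_ka_kp_k$, where $a_k=(N+1)\lambda_m^{-1}\int_0^1p_k\psi_m$. Integrating this expansion against $\psi_m$ gives $\sum_ka_k^2=(N+1)/\{(2m+1)\lambda_m\}$.

The Legendre recurrence, (38) and Schwarz' inequality now give

$$\frac{m+1}{(2m+1)(2m+3)}=\int_0^1(2\theta-1)\psi_m\psi_{m+1}\le\rho_{N,m}\sum_k|a_k|\le(N+1)\lambda_m^{-1/2}\rho_{N,m}.$$

By Stirling's formula, $\frac12\log\lambda_m=-NH(m/N)+O(L)$ uniformly for $m\le N$. This proves Theorem 2.

## 7. Boundedness of the ratio

Fix $N\ge3$, and suppose first that $m\le3$. For small $a>0$, let $P$ have mass $\frac12$ at each of $a$ and $1-a$. Let $Q$ have mass $4a(1-a)$ at $\frac12$, the remainder being divided equally between $0$ and $1$. Both distributions are symmetric about $\frac12$ and give $\theta(1-\theta)$ the mean $a(1-a)$, so their first three moments agree.

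The function $g_2$ has double zeros at $0$ and $1$, and $g_2(\frac12)=\frac14$. Hence $\int g_2\,dQ=a(1-a)$, while $\int g_2\,dP=O(a^2)$. Letting $a\to0$ in Lemma 4 shows that $\rho_{N,m}=\infty$.

Now let $m\ge4$ and $t^0\in[0,1]^{N+1}$. The polynomial $r_{t^0}$ has at most four zeros in $[0,1]$, counted with multiplicity. Indeed, if it vanishes at an interior point, then $t^0$ is constant and $r_{t^0}$ is quadratic. Otherwise only the end points can be zeros, and the terms $j=0$ and $j=N$ of (1) show that each has multiplicity at most two.

Take a closed elliptical neighbourhood of $[0,1]$, symmetric about the real axis, which contains no further zeros. For $t$ near $t^0$, Rouché's theorem shows that $r_t$ has the same number of zeros in it. Let $q_t$ be the monic polynomial with these zeros. It is real, has degree at most four, and depends continuously on $t$.

The polynomial $r_t/q_t$ also depends continuously on $t$, and has no zero in $[0,1]$. After changing the sign of $q_t$ if necessary, we thus have constants $0<c_1\le c_2$ with

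$$c_1r_t\le q_t\le c_2r_t\quad\text{on }[0,1]$$

for all $t$ in a neighbourhood of $t^0$. For such $t$ and all $Q\in\mathcal M_m(P)$, it follows that $R_N(t,Q)\le(c_2/c_1)R_N(t,P)$. Finitely many of these neighbourhoods cover $[0,1]^{N+1}$, so $\rho_{N,m}<\infty$. This proves Theorem 3.

In particular $\rho_{3,3}=\infty$ and $\rho_{4,4}<\infty$, which decides the two cases left open in [2].
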